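# The Limits of the Clique Description of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\sigma(G)$ be the linear system of nonnegativity, clique, and domination inequalities of a digraph $G$. Call $G$ *$\sigma$-ideal* if $\sigma(H)$ defines an integral (possibly empty) polytope for every induced subgraph $H$ of $G$, and *$\sigma$-Mengerian* if every such $\sigma(H)$ is totally dual integral. Chen, Chen, and Zang asked for characterizations of these two classes. We show that the classes are different, and that $\sigma$-ideal digraphs can require arbitrarily large denominators in optimal dual solutions. We prove that recognizing either class is $\Pi_2^p$-complete, even for oriented graphs. Hence, unless $NP=coNP$, neither class can be characterized by forbidden induced subgraphs that have polynomial-time verifiable certificates. We also show that the minimal obstructions are universal: up to affine isomorphism, the polytope of such an obstruction can be a pyramid over any nonempty rational polytope. Our constructions contain directed triangles, and the corresponding questions for clique-acyclic digraphs remain open.

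**MSC 2020 subject classification.** Primary: 90C10, 90C27, 90C57. Secondary: 05C20, 68Q17.

**Key words.** Digraph, kernel, polytope, total dual integrality, polynomial hierarchy.

## 1 Introduction

All digraphs in this paper are finite and have no loops or parallel arcs. A pair of opposite arcs is a *digon*, and a digraph without digons is an *oriented graph*. Cliques and stable sets are those of the underlying graph. For a vertex $v$ of $G=(V,A)$, let $N^+[v]$ consist of $v$ and its out-neighbors. A *kernel* of $G$ is a stable set that meets $N^+[v]$ for every $v\in V$. Kernels were introduced by von Neumann and Morgenstern [21], and they include stable matchings as a special case.

Write $x(U)=\sum_{u\in U}x(u)$, and let $\chi_U$ be the incidence vector of $U$. We study the following system $\sigma(G)$:

$$x(v)\ge 0\qquad \forall\, v\in V, \tag{1.1}$$
$$x(Q)\le 1\qquad \forall \text{ cliques } Q, \tag{1.2}$$
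$$x(N^+[v])\ge 1\qquad \forall\, v\in V. \tag{1.3}$$

These are the *nonnegativity*, *clique*, and *domination* inequalities. Let $P(G)$ be the polytope they define. Its integral points are the incidence vectors of the kernels. We write $QSTAB(G)$ for the polytope defined by (1.1) and (1.2) alone. The dual of $\min\{w^Tx: x\in P(G)\}$ is the program $\mathbb D(G,w)$:

$$\max\Big\{z(V)-\sum_Q y(Q)\ :\ \sum_{v:\,u\in N^+[v]}z(v)-\sum_{Q\ni u}y(Q)\le w(u)\ \ \forall u\in V,\quad y,z\ge 0\Big\}.$$

A polytope is *integral* if it is the convex hull of its integral points. The system $\sigma(G)$ is *totally dual integral* (TDI) if $\mathbb D(G,w)$ has an integral optimal solution for every integral $w$ for which the optimum is finite. With these definitions, which are the ones used in [3, 22], an empty polytope is integral and an infeasible system is TDI.

We call $G$ *$\sigma$-ideal* if $P(H)$ is integral for every induced subgraph $H$ of $G$, and *$\sigma$-Mengerian* if $\sigma(H)$ is TDI for every such $H$. By the theorem of Edmonds and Giles [5], every $\sigma$-Mengerian digraph is $\sigma$-ideal.

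A digraph is *clique-acyclic* if no clique contains a directed cycle of one-way arcs. Boros and Gurvich [2] proved that such a digraph has a kernel if its underlying graph is perfect. For clique-acyclic orientations of line graphs of bipartite graphs much more is true: they are $\sigma$-ideal by a theorem of Rothblum [16], and $\sigma$-Mengerian by a theorem of Király and Pap [9].

Chen, Chen, and Zang [3] considered the weaker system in which (1.2) is imposed only on cliques of size at most two. They proved that this system is integral on all induced subgraphs if and only if it is TDI on all induced subgraphs, and that this happens precisely when three types of subgraphs (odd cycles, gears, and rings) are absent. They then posed the following two problems, numbered 1.4 and 1.5 in [3].

**Problem 1.1.** [3] *Which digraphs are $\sigma$-ideal?*

**Problem 1.2.** [3] *Which digraphs are $\sigma$-Mengerian?*

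The strongest result on these problems known to us is due to Xiao.

**Theorem 1.1.** [22] *A clique-acyclic orientation of a line multigraph is $\sigma$-ideal if and only if it is $\sigma$-Mengerian. Recognizing these properties is $coNP$-complete for such orientations.*

Xiao also characterizes these orientations by forbidden structures, and shows that each minimal non-$\sigma$-ideal one has a nonintegral half-integral vertex. Thus, in the settings of [3] and [22], the two integrality properties agree and their failure has a simple witness. Our purpose is to show that neither feature survives for general digraphs.

We first show that Problems 1.1 and 1.2 have different answers.

**Theorem 1.2.** *For every integer $m\ge2$ there is a $\sigma$-ideal digraph $G_m$ on $8m+4$ vertices, with a perfect underlying graph, and a $\{0,\pm1\}$-vector $w$ with the following property. The program $\mathbb D(G_m,w)$ has a finite optimum, and if $(y,z)$ is an optimal solution and $kz$ is integral for an integer $k$, then $m$ divides $k$. In particular, $G_m$ is not $\sigma$-Mengerian.*

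So there is a 20-vertex digraph that is $\sigma$-ideal but not $\sigma$-Mengerian, and no fixed denominator suffices for the dual solutions of all $\sigma$-ideal digraphs.

Ideal clutters that are not Mengerian are well known [18], but they do not transfer to kernels in the obvious way. Deleting a vertex also deletes its domination inequality. If covering constraints are carried by auxiliary vertices, every subset of them must therefore define an integral polytope. This leads to balanced matrices, for which total dual integrality holds [7]. In our examples the vertices that carry the constraints are also the variables being constrained.

Our second theorem determines the complexity of both problems.

**Theorem 1.3.** *It is $\Pi_2^p$-complete to decide whether a digraph is $\sigma$-ideal, and $\Pi_2^p$-complete to decide whether it is $\sigma$-Mengerian. More strongly, it is $\Pi_2^p$-hard to distinguish $\sigma$-Mengerian oriented graphs from oriented graphs that are not $\sigma$-ideal.*

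The $coNP$-hardness in Theorem 1.1, like that of recognizing ideal clutters [4], is compatible with a description by explicit forbidden structures. Theorem 1.3 is not.

**Corollary 1.4.** *Unless $NP=coNP$, there is no class $\mathcal F\in NP$ of digraphs such that an oriented graph is $\sigma$-ideal if and only if it has no induced subgraph in $\mathcal F$. The same holds for $\sigma$-Mengerian oriented graphs.*

Indeed, such a class would place a $\Pi_2^p$-hard problem in $coNP$.

Our third theorem needs no complexity assumption. The clique polytope of a minimally imperfect graph has exactly one fractional vertex [14], and so does the covering polyhedron of a minimally nonideal clutter [11]. No restriction of this kind exists for kernels.

**Theorem 1.5.** *Let $\Omega$ be a nonempty rational polytope and let $F$ be an acyclic oriented graph. Then there is an oriented graph $G$, containing $F$ as an induced subgraph, such that*

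*(i) every proper induced subgraph of $G$ is $\sigma$-Mengerian; and*

*(ii) $P(G)$ is a pyramid whose apex is its only integral point and whose base is affinely isomorphic to $\Omega$.*

*In particular, $G$ is a minimal obstruction both to being $\sigma$-ideal and to being $\sigma$-Mengerian.*

These results concern Problems 1.1 and 1.2 as they were posed, for arbitrary digraphs. The digraphs we construct are not clique-acyclic, so some of their induced subgraphs have empty polytopes. Requiring $P(H)\ne\emptyset$ for every induced subgraph $H$ amounts to requiring clique-acyclicity (see [1] and [22, Lemma 2.4]), and our theorems do not cover that restricted setting. Note also that $G_m$ has digons. We leave the following questions open.

**Problem 1.3.** *Is every clique-acyclic $\sigma$-ideal digraph $\sigma$-Mengerian? Is every $\sigma$-ideal oriented graph $\sigma$-Mengerian?*

**Problem 1.4.** *Is the recognition of clique-acyclic $\sigma$-ideal digraphs in $coNP$?*

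Theorem 1.2 is proved in Section 2. Section 3 develops a construction from which Theorems 1.3 and 1.5 are derived in Sections 4 and 5. Throughout, $X\to Y$ means that there is an arc from every vertex of $X$ to every vertex of $Y$. A vector on an induced subgraph is extended by zeros to the whole digraph.

## 2 Separation

Fix $m\ge2$, set $n=2m+1$, and read indices modulo $n$. For distinct $i,j$, exactly one of $j-i$ and $i-j$ lies in $\{1,\dots,m\}$. We begin with an observation on this cyclic order.

**Lemma 2.1.** *Let $\delta\in\mathbb R^{\mathbb Z_n}$. Suppose that $\delta_{i+1}+\dots+\delta_{i+m}=0$ for every $i$ with $\delta_i\ne0$. Then $\delta$ has at most one nonzero coordinate.*

**Proof.** Assume that $\delta$ has at least two nonzero coordinates. View $\delta$ as an $n$-periodic function on $\mathbb Z$, and let $I\subseteq\mathbb Z$ be its support.

Suppose first that $I\cap(s,s+m]=\emptyset$ for some $s\in I$. Then $I$ meets $[s-m,s)$; let $r$ be its largest element there. We have $I\cap(r,r+m]=\{s\}$, so the hypothesis at $r$ gives $\delta_s=0$, a contradiction.

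Hence for each $i\in I$ we may let $f(i)$ be the largest element of $I\cap(i,i+m]$. The sum of $\delta$ over $(i,f(i)]$ is zero. Iterating $f$, we reach two distinct integers that are congruent modulo $n$, and the sum of $\delta$ between them is zero. Therefore $\sum_{i\in\mathbb Z_n}\delta_i=0$. It follows that

$$0=\sum_{i\in\mathbb Z_n}\delta_i(\delta_{i+1}+\dots+\delta_{i+m})=\frac12\Big(\sum_i\delta_i\Big)^2-\frac12\sum_i\delta_i^2<0,$$

because the first sum contains the product of each pair of distinct coordinates exactly once. This contradiction proves the lemma. ∎

The vertex set $V$ of $G_m$ is the disjoint union of the sets $V_i=\{a_i,a_i',b_i,b_i'\}$ for $i\in\mathbb Z_n$. Put

$$A_i=\{a_i,a_i'\},\qquad B_i=\{b_i,b_i'\},\qquad R_i=\{a_i,b_i'\},\qquad S_i=\{a_i',b_i\}.$$

The arcs are as follows:

- each of $A_i$ and $B_i$ spans a digon, and there are no other arcs inside $V_i$;
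- whenever $j-i\in\{1,\dots,m\}$, we have $A_i\to R_j\to B_i\to S_j\to A_i$.

Two vertices in different sets $V_i$ are joined by exactly one arc. So the underlying graph is the complete join of $n$ copies of $2K_2$, and it is perfect.

For every vertex $v$ and every $j$, the set $N^+[v]\cap V_j$ is one of $A_j,B_j,R_j,S_j$. Each of these four sets meets both $\{a_j,b_j\}$ and $\{a_j',b_j'\}$. Thus the $2n$ stable sets $\{a_j,b_j\}$ and $\{a'_j,b'_j\}$ are kernels of $G_m$. We call them the *basic* kernels.

**Lemma 2.2.** *The digraph $G_m$ is $\sigma$-ideal, and $P(G_m)$ is the convex hull of the incidence vectors of the basic kernels.*

**Proof.** Let $H$ be a nonempty induced subgraph of $G_m$ and let $x\in P(H)$. Set

$$\alpha_i=x(A_i),\qquad \beta_i=x(B_i),\qquad \rho=x(V),\qquad \Delta=\sum_i|\alpha_i-\beta_i|.$$

Then $\rho\ge1$ and $\Delta\le\rho$. We claim that

(1) either $\rho=1$ and the support of $x$ lies in a single set $A_i$ or $B_i$, or $\rho=2$ and $\alpha_i=\beta_i$ for all $i$.

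We use a variant of the counting argument for fractional stable matchings of Roth, Rothblum, and Vande Vate [15]; see also [22, Lemma 3.6]. Choosing the heavier of $A_i$ and $B_i$ for each $i$ gives a clique of weight $(\rho+\Delta)/2$. So $\Delta\le2-\rho$. The domination inequality holds at every vertex in the support of $x$, and hence

$$\rho\le\sum_{v}x(v)\,x(N^+[v])=\sum_i(\alpha_i^2+\beta_i^2)+\sum_{i<j}x(V_i)x(V_j)=\frac{\rho^2}{2}+\frac12\sum_i(\alpha_i-\beta_i)^2 .$$

Consequently,

$$\rho(2-\rho)\le\sum_i(\alpha_i-\beta_i)^2\le\Delta^2\le\rho\Delta\le\rho(2-\rho).$$

Equality holds throughout. Therefore $\Delta=2-\rho$, we have $\Delta\in\{0,\rho\}$, and $\alpha_i\neq\beta_i$ for at most one $i$. This proves (1).

**Case 1.** $\rho=1$.

For each vertex $v$ of $H$, the set $N^+[v]$ must contain the entire support of $x$. So each vertex of the support is by itself a kernel of $H$, and $x$ is a convex combination of these kernels. This case does not occur for $H=G_m$, since there are no arcs between $A_i$ and $B_i$.

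**Case 2.** $\rho=2$.

Write $\lambda_i=\alpha_i=\beta_i$, so that $\sum_i\lambda_i=1$. Set

$$\delta_i=x(a_i)-x(b_i)=x(b_i')-x(a_i').$$

Then $x(R_i)=\lambda_i+\delta_i$ and $x(S_i)=\lambda_i-\delta_i$. From the definition of the arcs we obtain

(2) $x(N^+[v])=1+\sum_{j=i+1}^{i+m}\delta_j$ for $v\in A_i$, and $x(N^+[v])=1-\sum_{j=i+1}^{i+m}\delta_j$ for $v\in B_i$.

If $\delta_i\ne0$, then $\lambda_i>0$, so $H$ contains a vertex of $A_i$ and a vertex of $B_i$. By (2), the hypothesis of Lemma 2.1 holds. Hence $\delta$ has at most one nonzero coordinate.

If $\delta=0$, then

$$x=\sum_i\big(x(a_i)\chi_{\{a_i,b_i\}}+x(a_i')\chi_{\{a_i',b_i'\}}\big).$$

This is a convex combination of basic kernels, and those with positive coefficient are contained in $H$.

Suppose next that $\delta_j>0$. Then $R_j\subseteq V(H)$. By (2), $H$ contains no vertex of $B_i$ with $j-i\in\{1,\dots,m\}$; in particular, $H\ne G_m$. For every other vertex $v$ of $G_m$, the set $N^+[v]\cap V_j$ is $A_j$, $B_j$, or $R_j$, and so it meets $R_j$. Thus $R_j$ is a kernel of $H$.

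The vector $x-\delta_j\chi_{R_j}$ is nonnegative, and it takes equal values on the two vertices of each basic kernel. As above, it is a nonnegative combination of basic kernels contained in $H$, now with coefficients summing to $1-\delta_j$. Hence $x$ is a convex combination of kernels of $H$.

If $\delta_j<0$, the same argument applies with $S_j$ and $A_i$ in place of $R_j$ and $B_i$. Both assertions of the lemma follow. ∎

**Proof of Theorem 1.2.** Let $w=\chi_{\{a_0\}}-\chi_{\{b_0\}}$. By Lemma 2.2, $w^Tx=0$ on all of $P(G_m)$. In particular, the average $x^\circ$ of the basic kernels, whose coordinates all equal $1/(2n)$, is an optimal primal solution.

Let $(y,z)$ be an optimal solution to $\mathbb D(G_m,w)$. Complementary slackness with $x^\circ$ yields

$$w=\sum_v z(v)\chi_{N^+[v]}-\sum_Qy(Q)\chi_Q, \tag{2.1}$$

where $y(Q)>0$ only if $|Q|=2n$. A clique of this size meets each $V_i$ in $A_i$ or in $B_i$.

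Define $u\in\mathbb Z^V$ by $u(a_i)=1$, $u(a_i')=-1$, and $u(b_i)=u(b_i')=0$ for all $i$. Then $u(A_i)=u(B_i)=0$, $u(R_i)=1$, and $u(S_i)=-1$. So $u(Q)=0$ whenever $y(Q)>0$. Moreover, $u(N^+[v])$ equals $m$ for $v\in A_i$ and $-m$ for $v\in B_i$. Taking the inner product of (2.1) with $u$, we get

$$\sum_i\big(z(A_i)-z(B_i)\big)=\frac1m .$$

Therefore $kz$ can be integral only if $m$ divides $k$. Together with Lemma 2.2, this completes the proof. ∎

## 3 Chains

In this section we construct oriented graphs in which every nonintegral solution on an induced subgraph must use a long chain of vertices. The chain in turn imposes a prescribed list of covering constraints on the clique polytope of a given graph. Since the solution needs the whole chain, these constraints cannot be dropped by deleting vertices.

We shall use the following standard observation.

**Lemma 3.1.** *If every point of $P(H)$ is integral, then $\sigma(H)$ is TDI.*

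**Proof.** By convexity, $P(H)$ is empty or consists of a single point $\chi_K$. We may assume the latter. Write all inequalities in the form $a^Tx\ge b$, and let $\mathcal R$ be the set of vectors $a$ of those that are tight at $\chi_K$. It suffices to show that every integral vector is a nonnegative integral combination of $\mathcal R$.

Every objective is minimized at $\chi_K$, so $\mathcal R$ generates the whole space as a cone. Thus for each $a\in\mathcal R$ there is an integer $M\ge1$ such that $-Ma$ is a nonnegative integral combination of $\mathcal R$. The same is then true of $-a=-Ma+(M-1)a$. Finally, $\mathcal R$ contains $\chi_{\{v\}}$ for $v\notin K$ and $-\chi_{\{v\}}$ for $v\in K$. The assertion follows. ∎

A *template* consists of

- an acyclic oriented graph $D$ with vertex set $W$;
- disjoint nonempty sets $L_1,\dots,L_n$ of *nodes*, called *levels*, where $n\ge3$, $L_1=\{s\}$, and $L_n=\{t\}$; and
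- a set $S_p\subseteq W$ for each node $p\ne t$, such that $S_s$ consists of four isolated vertices of $D$.

We fix a linear order $<$ on the nodes in which lower levels come first. A node $q$ is a *successor* of $p$ if $p\in L_i$ and $q\in L_{i+1}$ for some $i$. A *chain* is a sequence $(p_1,\dots,p_n)$ with $p_i\in L_i$. A vector $y\in QSTAB(D)$ *fits* this chain if

$$y(S_{p_i})\ge2\qquad\text{for } 2\le i\le n-1.$$

The *digraph of the template*, denoted by $G$ in this section, is obtained from $D$ by adding a *pair* $X_p=\{u_p,v_p\}$ of nonadjacent vertices for each node $p$, together with the following arcs:

(A1) $W\to X_t\to X_s$;

(A2) for nodes $p<q$ with $(p,q)\ne(s,t)$, we have $u_p\to X_q\to v_p$ if $q$ is a successor of $p$, and $v_p\to X_q\to u_p$ otherwise;

(A3) for each node $p\neq t$, we have $W\to u_p$, $\ v_p\to S_p$, and $W\setminus S_p\to v_p$.

We refer to $W$ and the pairs as the *blocks* of $G$. Any two vertices in different blocks are joined by exactly one arc, so $G$ is an oriented graph.

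**Lemma 3.2.** *Let $y$ fit the chain $(p_1,\dots,p_n)$, and suppose that $y=1$ on $S_s$. Set $c_1=1$, $c_i=2^{n-i}$ for $2\le i\le n$, and $N=2^{n-1}+1$. Let $x^y$ equal $y/N$ on $W$ and $c_i/N$ on $X_{p_i}$ for each $i$. Let $H$ be the subgraph of $G$ induced by $W\cup X_{p_1}\cup\dots\cup X_{p_n}$. Then $x^y\in P(H)$, and $P(H)$ is not integral.*

**Proof.** Since $N=1+c_1+\dots+c_n$, the clique inequalities hold. Observe that

$$c_{i+1}=1+\sum_{j\ge i+2}c_j\qquad\text{for }1\le i\le n-1.$$

Using (A1)–(A3), we find the following values of $N\,x^y(N^+[v])-N$:

- for $v=u_{p_i}$ with $i\le n-1$, it is $c_{i+1}-\sum_{j\ge i+2}c_j-1=0$;
- for $v=v_{p_i}$ with $2\le i\le n-1$, it is $-c_{i+1}+\sum_{j\ge i+2}c_j+y(S_{p_i})-1=y(S_{p_i})-2\ge0$;
- for $v=v_s$, the preceding expression decreases by $2c_n=2$, and becomes $y(S_s)-4=0$;
- for $v\in X_t$, it is $c_1-1=0$;
- for $v\in W$, it is at least $c_n-1=0$.

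Hence $x^y\in P(H)$.

A stable set containing $u_{p_2}$ lies in $X_{p_2}$, and $v_s$ has no out-neighbor in $X_{p_2}$. So $u_{p_2}$ belongs to no kernel of $H$. As $x^y(u_{p_2})>0$, the polytope $P(H)$ is not integral. ∎

We now prove a converse. A vector $x\in QSTAB(G)$ is called *self-supporting* if $x(N^+[v])\ge1$ for every $v$ in its support. For each induced subgraph $H$ of $G$, every point of $P(H)$ is self-supporting.

Given such an $x$, let $\lambda(X)$ be the maximum weight of a clique contained in the block $X$, and set $\Lambda=\sum_X\lambda(X)$. Distinct blocks are completely joined, so $\Lambda\le1$. Define the *excess* of a vertex $v$ on $X$ by

$$e(v,X)=x(N^+[v]\cap X)-\lambda(X).$$

For every $v$ in the support of $x$,

$$\sum_Xe(v,X)=x(N^+[v])-\Lambda\ge1-\Lambda\ge0. \tag{3.1}$$

**Lemma 3.3.** *Let $x$ be self-supporting, with support $U$.*

*(i) If $U$ is contained in one block, then $x$ is integral.*

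*(ii) If $U$ meets at least two blocks, then $\lambda(W)>0$ and there is a chain $(p_1,\dots,p_n)$ with $X_{p_i}\subseteq U$ for all $i$.*

**Proof.** (i) The digraph $G[U]$ is acyclic. Each of its sinks has weight $1$, and is therefore isolated in $G[U]$. An acyclic digraph whose sinks are all isolated has no arcs. So every vertex of $U$ is a sink of $G[U]$, and $x=\chi_U$.

(ii) We call a pair *full* if it is contained in $U$. We say that $v$ *misses* a block $X$ if $X$ meets $U$ but $N^+[v]\cap X$ does not. We say that $v$ has a *surplus* on $X$ if $e(v,X)>0$. By (3.1),

(1) every vertex of $U$ that misses some block has a surplus on some block.

A surplus on $X$ requires two nonadjacent vertices in $N^+[v]\cap X\cap U$. If $X$ is a pair, this means that $X$ is full and $v\to X$. So (A1)–(A3) give the following.

(2) For $p\ne t$, the vertex $u_p$ can have a surplus only on the pair of a successor of $p$. The vertex $v_p$ can have a surplus only on $W$ or on a pair $X_q$ such that $q>p$ and $q$ is not a successor of $p$. The vertex $u_t$ can have a surplus only on $X_s$.

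We proceed through four further claims.

(3) Some pair is full.

Assume the contrary. Then $C=U\setminus W$ is a nonempty clique. If $U\cap W=\emptyset$, then $C$ contains an arc. The head of this arc misses the block of its tail and has no surplus, contradicting (1).

So $U\cap W\ne\emptyset$. Let $g$ be any sink of $D[U\cap W]$. It has no surplus, so all its excesses are zero by (3.1). This implies that $g\to C$ and that $x(g)=\lambda(W)$. By the latter equality, $g$ is isolated in $D[U\cap W]$. Since $D$ is acyclic, every vertex of $U\cap W$ is therefore such a sink, and $U\cap W\to C$. Now a vertex of $C$ misses $W$ and has no surplus, again contradicting (1). Thus (3) holds.

(4) If $X_p$ is full and $U\subseteq\bigcup_{r\le p}X_r$, then $u_p$ has a surplus.

Suppose not. Let $r$ be the last node before $p$ such that $X_r$ meets $U$; it exists because $U$ meets two blocks. By (1), $u_p$ has an out-neighbor $c\in X_r\cap U$. By (A1) and (A2), we have $X_p\to c$, so $c$ misses $X_p$. On the other hand, (2) allows $c$ a surplus only on $W$ or on a pair $X_q$ with $q>r$. The only such block that meets $U$ is $X_p$. This contradiction to (1) proves (4).

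(5) $X_t$ is full.

Let $p$ be the last node whose pair is full, and suppose that $p\ne t$. By (2), $u_p$ has no surplus, so it misses no block. Hence $U$ avoids $W$, and avoids $X_q$ for every $q>p$ that is not a successor of $p$. Now $v_p$ has no surplus either, so $U$ also avoids the pairs of the successors of $p$. Thus $U\subseteq\bigcup_{r\le p}X_r$, contradicting (4).

(6) $X_s$ is full.

Otherwise $u_t$ has no surplus, by (2). Since $W\to u_t$, it follows from (1) that $U\cap W=\emptyset$. This contradicts (4) with $p=t$.

Suppose now that $p\in L_i$, where $i\le n-2$, and that $X_p$ is full. Then $u_p$ misses $X_t$. By (1) and (2), some node of $L_{i+1}$ has a full pair. Starting from (6), we conclude that every level contains a node with a full pair. Let $p_i$ be the last such node in $L_i$.

Finally, $v_{p_{n-1}}$ misses $X_t$. By (2) and the choice of $p_{n-1}$, its surplus can only be on $W$. Hence $\lambda(W)>0$. ∎

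**Lemma 3.4.** *Let $x$ be self-supporting, and let $p\ne t$ be a node such that $X_p$ lies in the support of $x$. Then*

$$x(S_p)\ge\begin{cases}2\lambda(W)&\text{if }p\ne s,\\ 2\lambda(W)+2\lambda(X_t)&\text{if }p=s.\end{cases} \tag{3.2}$$

*If equality holds, then*

- *$\Lambda=1$, and the domination inequality at $u_p$ is tight;*
- *$e(u_p,X_q)=0$ for all $q<p$; and*
- *$x$ is constant on each pair $X_q$ with $q\ge p$ and $(p,q)\ne(s,t)$.*

**Proof.** Add the inequalities (3.1) for $u_p$ and $v_p$, and consider the contribution of each block to the left-hand side.

The block $W$ contributes $x(S_p)-2\lambda(W)$. If $q<p$, then each of $u_p$ and $v_p$ has exactly one out-neighbor in $X_q$, so both excesses are nonpositive. If $q\ge p$ and $(p,q)\ne(s,t)$, then $N^+[u_p]$ and $N^+[v_p]$ partition $X_q$, so $X_q$ contributes $x(X_q)-2\lambda(X_q)\le0$. If $p=s$, then $X_t$ contributes $-2\lambda(X_t)$.

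This gives (3.2). Equality in (3.2) forces equality in every estimate used, including those in (3.1). ∎

**Theorem 3.5.** *Let $G$ be the digraph of a template. If some vector fits some chain, then $G$ is not $\sigma$-ideal. Otherwise $G$ is $\sigma$-Mengerian.*

**Proof.** Suppose that $y$ fits a chain. The vertices of $S_s$ are isolated in $D$, so we may raise $y$ to $1$ on $S_s$. Then Lemma 3.2 applies.

Suppose that no vector fits any chain. Let $H$ be an induced subgraph of $G$ and let $x\in P(H)$. If the support of $x$ met two blocks, then $x|_W/\lambda(W)$ would fit a chain, by Lemmas 3.3(ii) and 3.4. So $x$ is integral by Lemma 3.3(i), and $\sigma(H)$ is TDI by Lemma 3.1. ∎

## 4 Complexity

For the upper bound we need two known facts. First, if an integral vector is a nonnegative integral combination of a set of vectors in $\{0,\pm1\}^d$, then it is such a combination of at most $2d\log_2(4d)$ of them (Eisenbrand and Shmonin [6]). Second, a rational system of linear inequalities that has an integral solution has one of polynomial size [17, Corollary 17.1b].

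**Lemma 4.1.** *The classes of $\sigma$-ideal and $\sigma$-Mengerian digraphs both belong to $\Pi_2^p$.*

**Proof.** We show that both complements are in $\Sigma_2^p$. For an induced subgraph $H$ with $d$ vertices, write the inequalities of $\sigma(H)$ as $a^Tx\ge b$, and call the vectors $a$ *rows*. Rows have entries in $\{0,\pm1\}$, so the vertices of $P(H)$ have polynomial size. Membership of a given vector in $P(H)$ can be verified by a universal quantifier over vertex subsets.

A digraph is not $\sigma$-ideal if and only if there exist $H$, a nonintegral vector $x$ of polynomial size, and $d$ linearly independent rows tight at $x$, such that $x\in P(H)$. This is a $\Sigma_2^p$ condition.

By complementary slackness, $\sigma(H)$ fails to be TDI if and only if there exist $x\in P(H)$ and an integral vector $w$ that lies in the cone of the rows tight at $x$ but is not a nonnegative integral combination of them. We may take $x$ to be a vertex. By Carathéodory's theorem, $w$ is a nonnegative combination of linearly independent tight rows. After subtracting the integer parts, we may assume that all coefficients are less than $1$. Then $w$ and these coefficients have polynomial size.

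We guess $H$, $x$, $w$, and this combination. We then verify universally that $x\in P(H)$, and that no polynomial-size nonnegative integral combination of tight rows equals $w$. By the two facts above, the last test excludes all nonnegative integral combinations. ∎

**Proof of Theorem 1.3.** In view of Lemma 4.1, it remains to prove the last assertion. We reduce from the $\Pi_2^p$-complete problem [20] of deciding the truth of

$$\forall\,\xi\in\{0,1\}^r\ \ \exists\,\eta\in\{0,1\}^\ell:\ \varphi(\xi,\eta),$$

where $\varphi$ is a 3-CNF formula with $c$ clauses and $r,c\ge1$. Put $k=r+c$.

The first step is Karp's reduction to the clique problem [8], in a quantified form (compare the min-max clique problem of Ko and Lin [10]). Let $\Gamma$ be a graph whose vertices are labeled by literals and divided into $k$ groups:

- for each universal variable there is a group of two *selector vertices*, labeled by its two literals;
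- for each clause there is a group of *clause vertices*, one for each literal of the clause.

Two vertices are adjacent if they lie in different groups and their labels are not complementary. For $\xi\in\{0,1\}^r$, let $\Gamma_\xi$ be obtained from $\Gamma$ by deleting the selector vertices whose labels are false under $\xi$. A clique of size $k$ takes one vertex from each group and has consistent labels. Hence

(1) $\Gamma_\xi$ has a clique of size $k$ if and only if $\varphi(\xi,\cdot)$ is satisfiable.

We now define a template. Replace each vertex $f$ of $\Gamma$ by a stable set $Z_f$ of size $2(k-1)$, and join $Z_f$ completely to $Z_{f'}$ whenever $ff'$ is an edge. Add four isolated vertices, which form $S_s$. Let $D$ be any acyclic orientation of the resulting graph.

Between the levels $\{s\}$ and $\{t\}$ we place, in any order, one level for each universal variable and one level for each clause vertex. The level of a variable consists of its two selector vertices, regarded as nodes. The level of a clause vertex consists of that vertex alone. For each of these nodes $f$, set $S_f=Z_f$. The digraph $G$ of this template is an oriented graph and can be constructed in polynomial time.

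Chains correspond bijectively to assignments $\xi$. A vector $y\in QSTAB(D)$ fits the chain of $\xi$ precisely when $y(Z_f)\ge2$ for all vertices $f$ of $\Gamma_\xi$. We claim that

(2) some vector fits the chain of $\xi$ if and only if $\Gamma_\xi$ has no clique of size $k$.

If $y$ fits this chain, then each $Z_f$ with $f\in V(\Gamma_\xi)$ contains a vertex of weight at least $1/(k-1)$. A clique of size $k$ in $\Gamma_\xi$ would thus give a clique of $D$ of weight greater than $1$.

Conversely, suppose that $\Gamma_\xi$ has no clique of size $k$. Let $y$ equal $1/(k-1)$ on $Z_f$ for every $f\in V(\Gamma_\xi)$, and $0$ elsewhere. Then $y\in QSTAB(D)$, and $y$ fits the chain. This proves (2).

By (1), (2), and Theorem 3.5, $G$ is $\sigma$-Mengerian if the quantified formula is true, and is not $\sigma$-ideal if it is false. ∎

Unbounded cliques are essential here. When the clique number is bounded, $\sigma(H)$ has polynomially many inequalities, and the proof of Lemma 4.1 places the recognition of $\sigma$-ideal digraphs in $coNP$.

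## 5 Obstructions

To prove Theorem 1.5, we first realize the given polytope as a face of a clique polytope. The idea of simulating linear equations by tight cliques goes back at least to Shultz's work on state spaces of orthomodular lattices [19]. We need a version in which no coordinate vanishes, and we include a proof.

**Lemma 5.1.** *Let $\Omega$ be a nonempty rational polytope and let $F$ be a graph. There exist a graph $J$, containing $F$ as an induced subgraph, and cliques $Q_1,\dots,Q_h$ of $J$, with $h\ge1$, such that*

$$\Phi=\{y\in QSTAB(J):\ y(Q_j)=1\text{ for }1\le j\le h\}$$

*is affinely isomorphic to $\Omega$ and every point of $\Phi$ is strictly positive.*

**Proof.** Write $\Omega=\{\xi:M\xi\le b\}$ with $M$ and $b$ integral. We first encode the system $M\xi-\tau b\le0$, where $\tau$ is a new variable, using only constraints of the forms

$$\alpha+\beta+\gamma=0\qquad\text{and}\qquad\alpha\le\beta. \tag{5.1}$$

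Here $\alpha,\beta,\gamma$ are variables, not necessarily distinct.

The equation $\zeta+\zeta+\zeta=0$ provides a variable $\zeta$ equal to zero. With it, equations as in (5.1) define new variables equal to the negative of a variable or to the sum of two variables. So we can introduce a variable for each coordinate of $M\xi-\tau b$, and require it to be at most $\zeta$. Every auxiliary variable is a fixed linear form in $(\xi,\tau)$.

As $\Omega$ is bounded, there is a positive integer $K$ such that all variables have absolute value at most $K\tau$ in every solution with $\tau>0$. By repeated addition, introduce a variable $\varepsilon=K\tau$; the intermediate variables obey the same bound. Finally, add the constraint $\varepsilon+\varepsilon=1/3$, which fixes $\tau=1/(6K)$. We obtain the following.

(1) The solution set of the resulting system is affinely isomorphic to $\Omega$, and every variable lies in $[-1/6,1/6]$ on this set.

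We now build a graph and *designate* some of its cliques; these will be $Q_1,\dots,Q_h$. For each variable $\alpha$ take a vertex $g_\alpha$, whose weight will be $1/3+\alpha$. For each occurrence of $\alpha$ in a constraint, add a new path $g_\alpha g'g''$ and designate both of its edges. This forces $y(g')=2/3-\alpha$ and $y(g'')=1/3+\alpha$. The constraints are then represented as follows:

- for $\alpha+\beta+\gamma=0$, put a designated triangle on the vertices $g''$ of the three occurrences;
- for $\alpha\le\beta$, put an undesignated edge between the vertex $g''$ of the occurrence of $\alpha$ and the vertex $g'$ of the occurrence of $\beta$;
- for $\varepsilon+\varepsilon=1/3$, put a designated edge between the vertices $g''$ of the two occurrences.

The designated triangles are the only triangles in this graph. So its clique inequalities, with equality on the designated cliques, express exactly the system in (1). By (1), all weights lie in $[1/6,5/6]$.

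To include $F$, add a separate component. Let $f=\max\{2,|V(F)|\}$. Take the disjoint union of $F$, a designated clique $C$ of size $f$, and a vertex $c$. Join every vertex of $V(F)\cup C$ to $c$ by a new path of length two, and designate both edges of each path. The equalities force weight $1/f$ on $V(F)\cup C\cup\{c\}$ and weight $1-1/f$ on the middle vertices of the paths. These weights are positive and satisfy all clique inequalities of the component. The graph $J$ so obtained has the required properties. ∎

**Proof of Theorem 1.5.** Apply Lemma 5.1 to $\Omega$ and the underlying graph of $F$. Orient $J$ acyclically so as to extend the orientation of $F$. Add four isolated vertices $o_1,\dots,o_4$, and call the result $D$. We extend each $y\in\Phi$ to $D$ by setting $y(o_i)=1$ for all $i$.

Consider the template on $D$ with $n=h+2$ levels $L_i=\{p_i\}$, in which

$$S_s=\{o_1,\dots,o_4\}\qquad\text{and}\qquad S_{p_{j+1}}=Q_j\cup\{o_1\}\quad\text{for }1\le j\le h.$$

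Let $G$ be its digraph. It contains $F$ as an induced subgraph.

Every $y\in\Phi$ fits the unique chain. So the vector $x^y$ of Lemma 3.2 belongs to $P(G)$, and it is strictly positive. By (A1)–(A3), $X_s$ is a kernel of $G$. The key step is the following claim.

(1) Every self-supporting vector $x$ whose support meets at least two blocks has the form $\theta x^y+(1-\theta)\chi_{X_s}$, with $y\in\Phi$ and $0<\theta\le1$.

Write $\lambda=\lambda(W)$ and $\lambda_i=\lambda(X_{p_i})$. By Lemma 3.3(ii), $\lambda>0$ and all pairs lie in the support of $x$.

Each $Q_j\cup\{o_1\}$ is the union of two cliques, so its weight is at most $2\lambda$. Hence equality holds in (3.2) for $p_2,\dots,p_{n-1}$, and $x(Q_j)=\lambda$ for all $j$. By Lemma 3.4, $\Lambda=1$ and $x$ is constant on each of $X_{p_2},\dots,X_{p_n}$.

The same lemma shows that the excesses of $u_{p_{n-1}}$ sum to zero, and that its only nonzero excesses are $\lambda_n$ on $X_t$ and $-\lambda$ on $W$. Therefore $\lambda_n=\lambda$.

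Since $x(S_s)\le4\lambda=2\lambda+2\lambda_n$, equality holds in (3.2) for $p=s$ as well. Thus $x(o_i)=\lambda$ for all $i$, and $x$ is constant on $X_s$. In particular, $y=x|_W/\lambda$ belongs to $\Phi$.

The tight domination inequalities at $u_{p_1},\dots,u_{p_{n-1}}$ now read

$$\lambda_{i+1}=\lambda+\sum_{j\ge i+2}\lambda_j\qquad\text{for }1\le i\le n-1.$$

So $\lambda_i=2^{n-i}\lambda$ for $i\ge2$, and $\Lambda=1$ gives $\lambda_1=1-2^{n-1}\lambda$. The domination inequality at $u_t$ says that $\lambda_1\ge\lambda$. Consequently $\theta=(2^{n-1}+1)\lambda$ lies in $(0,1]$, and $x=\theta x^y+(1-\theta)\chi_{X_s}$. This proves (1).

Every vector of the form in (1) is strictly positive. Let $H$ be a proper induced subgraph of $G$. A point of $P(H)$ is self-supporting and has a zero coordinate in $G$, so by (1) its support lies in one block. By Lemmas 3.3(i) and 3.1, $\sigma(H)$ is TDI. This establishes (i).

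To prove (ii), let $x\in P(G)$ have its support in one block. This block must be $X_s$. Otherwise the support of $(x+\chi_{X_s})/2$ would meet exactly two blocks, contradicting (1). The domination inequalities at $u_s$ and $v_s$ then give $x=\chi_{X_s}$. Together with (1), this shows that

$$P(G)=\operatorname{conv}\big(\{\chi_{X_s}\}\cup\{x^y:y\in\Phi\}\big).$$

The map $y\mapsto x^y$ is affine and injective, so its image is affinely isomorphic to $\Omega$. The image lies in the hyperplane $x(u_t)=1/(2^{n-1}+1)$, which does not contain $\chi_{X_s}$. Hence $P(G)$ is a pyramid with apex $\chi_{X_s}$. Every other point of $P(G)$ satisfies $0<x(u_t)<1$, so the apex is the only integral point. ∎
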